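\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\widetilde L}
\newcommand{\tP}{\widetilde P}

\title{The Greedy Guarantee for Pass@$k$ Thought Pruning:\\
A Short Proof by Comparing Two Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pass@$k$ thought pruning decides which partial solutions of a reasoning model
to continue by greedily maximizing a closed-form surrogate of pass@$k$.
Salmani, Javanmard, Gupta and Razaviyayn showed that this surrogate is monotone
and submodular, so that greedy selection attains a $1-e^{-1}$ fraction of its
optimum. The difficulty lies in one scalar bound: the exponential of a
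second-order Taylor polynomial of the log Gaussian tail stays below one on the
whole real line. The existing proof studies the maximum of this function as the
expansion point moves, using moments of the truncated Gaussian and a double
integral. In this paper, we keep the expansion point fixed and compare the slope
of the function with the Gaussian density. One identity, read once on each side
of the origin, gives the bound. The result is a short proof of the full theorem
that uses no earlier inequality for Mills' ratio.
\end{abstract}

\section{Introduction}

A reasoning model is more likely to solve a problem if it tries many times, but
finishing every attempt is expensive. Pruning methods start $N$ attempts, called
\emph{rollouts}, and finish only $k$ of them. \citet{salmani2026} choose these
$k$ rollouts so as to maximize pass@$k$, the probability that one or more of
them ends in a correct answer. They replace this probability by a second-order
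surrogate that can be computed in closed form. Their main guarantee
\citep[Theorem~2]{salmani2026} is that the surrogate is normalized, monotone and
submodular, and can therefore be maximized greedily up to a factor $1-e^{-1}$.

For the exact probability, these properties hold because the chance that all
kept rollouts fail is an average of products of numbers in $[0,1]$. The
surrogate is also an average of products. Its factors, however, come from a
local expansion, and nothing in their definition prevents them from exceeding
one far from the expansion point. Most of the original proof is spent on ruling
this out.

We rule it out by a direct comparison. The surrogate factor and the exact factor
agree at the origin and vanish at $+\infty$, so their slopes have the same
integral over the positive half-line. The ratio of the slopes is explicit, and
the equality of the integrals fixes the sign of one constant in it. This sign
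then puts the surrogate factor below the exact factor on the negative half-line,
which is the only place where it could have exceeded one.

\paragraph{Contributions.}
First, we give a proof of the scalar bound that takes a few lines of
one-variable calculus (Lemma~\ref{lem:factor}). Second, we deduce the greedy
guarantee from it with no loss of generality or of constants
(Theorem~\ref{thm:greedy}). The theorem and its reduction to the scalar bound
belong to \citet{salmani2026}, and the analysis of the greedy rule belongs to
\citet{nemhauser1978}. We reprove both steps so that the paper is
self-contained. Only the proof of the scalar bound is claimed as new.

\section{Problem Formulation and Related Work}

\paragraph{Setup.}
Rollout $i\in[N]=\{1,\dots,N\}$ has an arbitrary quality $q_i\in\R$ and an
arbitrary representation $h_i\in\R^d$. Let $\phi$ and $\Phi$ be the standard
Gaussian density and distribution function. Given a shared vector
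$\mathbf f\sim\mathcal N(0,I_d)$, the rollouts fail independently, rollout $i$
with probability $\Phi(-q_i-h_i^\top\mathbf f)$. For $q\in\R$, define
\[
  \lambda(q)=\frac{\phi(q)}{\Phi(-q)},\qquad
  v(q)=\lambda(q)-q,\qquad
  \kappa(q)=\lambda(q)\,v(q).
\]
All three are positive, because
\begin{equation}
  \Phi(-q)\,v(q)=\phi(q)-q\,\Phi(-q)=\int_q^\infty (t-q)\,\phi(t)\,dt>0 .
  \label{eq:positive}
\end{equation}

\paragraph{Objective.}
For $S\subseteq[N]$, put $\Sigma_S=\sum_{i\in S}\kappa(q_i)h_ih_i^\top$ and
$b_S=\sum_{i\in S}\lambda(q_i)h_i$. The surrogate of \citet{salmani2026} for the
probability that every rollout in $S$ fails is
\begin{equation}
  \tL(S)=\Bigl(\prod_{i\in S}\Phi(-q_i)\Bigr)\det(I_d+\Sigma_S)^{-1/2}
  \exp\Bigl(\tfrac12\,b_S^\top(I_d+\Sigma_S)^{-1}b_S\Bigr),
  \label{eq:surrogate}
\end{equation}
and the objective is $\tP(S)=1-\tL(S)$. The \emph{greedy rule} starts from
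$S_0=\varnothing$ and forms $S_{t+1}$ by adding a rollout $j\notin S_t$ that
maximizes $\tP(S_t\cup\{j\})$. Ties are broken arbitrarily.

\paragraph{Related work.}
The closest work is the proof in \citep[Appendix~B.2]{salmani2026}. Its central
step is equivalent to the strict convexity of $\lambda$, a classical result of
\citet{sampford1953} and \citet{shenton1954} that has since been reproved in
several ways \citep{gasull2014,ferreira2021,kawato2026}. The scalar bound also
follows, in non-strict form, from a theorem on the heat flow \citep{ishige2018}.
We use none of these results. Section~\ref{sec:relation} compares the
arguments, and Appendix~\ref{app:related} gives further background.

\section{Method}

The argument has two parts. We write the surrogate as an average of products
(Section~\ref{sec:product}), and then bound each factor, which yields the
guarantee (Section~\ref{sec:selection}).

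\subsection{Product form}
\label{sec:product}

For $q,x\in\R$, let
\[
  g_q(x)=\Phi(-q)\exp\Bigl(-\lambda(q)\,x-\tfrac12\kappa(q)\,x^2\Bigr).
\]
This function stands in for the exact factor $\Phi(-q-x)$. The next statement is
the computation by which \citet{salmani2026} arrive at \eqref{eq:surrogate}.

\begin{proposition}[Product form]
\label{prop:product}
The function $\log g_q$ is the second-order Taylor polynomial of
$x\mapsto\log\Phi(-q-x)$ at $0$. For every $S\subseteq[N]$,
\begin{equation}
  \tL(S)=\E_{\mathbf f}\prod_{i\in S}g_{q_i}(h_i^\top\mathbf f).
  \label{eq:product}
\end{equation}
\end{proposition}

Appendix~\ref{app:derivations} contains the derivation, which is a Gaussian
integral.

\subsection{Subset selection}
\label{sec:selection}

To treat the factors in \eqref{eq:product} as failure probabilities, we need the
following bound.

\begin{lemma}[Factor bound]
\label{lem:factor}
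For all $q,x\in\R$, we have $0<g_q(x)<1$.
\end{lemma}

We prove it in Appendix~\ref{app:factor}, from the identity
\[
  \frac{-g_q'(x)}{\phi(q+x)}=\psi\bigl(v(q)\,x\bigr)\,e^{-\delta x^2/2},
\]
in which $\delta$ depends only on $q$, and $\psi$ is increasing with
$\psi(0)=1$. The numerator and the denominator have the same integral over
$x>0$, which forces $\delta>0$. The ratio is then below one for $x<0$, and
integrating gives the bound.

\begin{theorem}[Greedy guarantee; {\citealp[Theorem~2]{salmani2026}}]
\label{thm:greedy}
For any qualities and representations, $\tP(\varnothing)=0$, and for all
$A\subseteq B\subseteq[N]$ and $j\in[N]\setminus B$,
\begin{equation}
  \tP(A\cup\{j\})-\tP(A)\;\ge\;\tP(B\cup\{j\})-\tP(B)\;\ge\;0 .
  \label{eq:submodular}
\end{equation}
Thus $\tP$ is normalized, monotone and submodular. For every $1\le k\le N$, the
greedy set $S_k$ satisfies
\[
  \tP(S_k)\ge(1-e^{-1})\max_{|S|\le k}\tP(S).
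\]
\end{theorem}

Appendix~\ref{app:greedy} deduces the theorem from
Proposition~\ref{prop:product} and Lemma~\ref{lem:factor}.

\subsection{Relation to earlier proofs}
\label{sec:relation}

\citet{salmani2026} obtain Lemma~\ref{lem:factor} as follows. They compute
$\beta(q)=\max_x g_q(x)$ and differentiate $\log\beta$ in $q$. They express the
sign of the derivative through the first two moments of a truncated Gaussian.
They derive a submultiplicative tail inequality from the monotonicity of
$\lambda$, and integrate it over a quadrant to compare the two moments. Finally,
they evaluate the limit of $\beta$ at $-\infty$. None of these steps occurs in
our proof, where $q$ never varies.

One can also shorten the original proof by quoting the convexity of $\lambda$,
after which the lemma follows from Taylor's theorem. That convexity is the hard
step, however. Our constant is $\delta=v^2+\kappa-1$, and the relation
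$\lambda'=\lambda v$ gives
\[
  \lambda''=\lambda\,\delta,
  \qquad
  (\log\beta)'=-\frac{\lambda\,\delta}{2v^2}.
\]
So the inequality of Sampford and Shenton, the monotonicity of $\beta$, and
$\delta>0$ are the same fact. A self-contained proof by that route must first
establish this fact and then convert it into a bound on $g_q$. In our proof, a
single identity does both jobs, and $\delta>0$ takes one sentence.

\section{Conclusion}

The greedy guarantee for pass@$k$ thought pruning follows from comparing the
slope of each surrogate factor with the Gaussian density. The same comparison
reproves the convexity of the inverse Mills ratio on the whole line. It also
shows that the surrogate factor lies below the exact factor whenever the shared
effect $h_i^\top\mathbf f$ is negative.

\appendix

\section{Derivations}
\label{app:derivations}

We verify Proposition~\ref{prop:product}. At $x=0$, the first two derivatives of
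$\log\Phi(-q-x)$ are $-\lambda(q)$ and $q\lambda(q)-\lambda(q)^2=-\kappa(q)$,
which is the first claim. For the second, let $M=I_d+\Sigma_S$. This matrix is
positive definite, since $\kappa>0$ by \eqref{eq:positive}. Then
\[
  \E_{\mathbf f}\prod_{i\in S}g_{q_i}(h_i^\top\mathbf f)
  =\Bigl(\prod_{i\in S}\Phi(-q_i)\Bigr)(2\pi)^{-d/2}
   \int_{\R^d}e^{-b_S^\top f-\frac12f^\top Mf}\,df .
\]
The substitution $f=M^{-1/2}z-M^{-1}b_S$ has Jacobian $(\det M)^{-1/2}$ and
turns the exponent into $\frac12b_S^\top M^{-1}b_S-\frac12\|z\|^2$. The
right-hand side therefore equals \eqref{eq:surrogate}. \qed

\medskip
Replacing $(q_i,h_i)$ by $(-c_iq_i,-c_ih_i)$ in this computation gives the
closed form for a general outcome pattern $c\in\{-1,1\}^N$, as stated in
\citep[Theorem~1]{salmani2026}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:factor}}
\label{app:factor}

Fix $q$ and drop it from the notation for $g,\lambda,v,\kappa$. Let
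$p=\Phi(-q)$. Clearly $g>0$, and $g(x)\le p<1$ for $x\ge0$. To handle $x<0$,
put
\[
  \psi(u)=(1+u)\,e^{-u+u^2/2},\qquad \delta=v^2+\kappa-1 .
\]
Since $\psi(0)=1$ and $\psi'(u)=u^2e^{-u+u^2/2}$, we have $\psi(u)>1$ for $u>0$
and $\psi(u)<1$ for $u<0$. Using $\kappa=\lambda v$ and
$\lambda p=\phi(q)=\phi(q+x)\,e^{qx+x^2/2}$, we get
\begin{equation}
  -g'(x)
  =\lambda p\,(1+vx)\,e^{-\lambda x-\kappa x^2/2}
  =\phi(q+x)\,\psi(vx)\,e^{-\delta x^2/2}.
  \label{eq:key}
\end{equation}

If $\delta\le0$, then \eqref{eq:key} gives $-g'(x)>\phi(q+x)$ for all $x>0$,
which is impossible because both sides have integral $p$ over $(0,\infty)$.
Hence $\delta>0$. Now \eqref{eq:key} gives $-g'(t)<\phi(q+t)$ for all $t<0$, so
for $x<0$,
\[
  g(x)=p-\int_x^0 g'(t)\,dt
  \;<\;p+\int_x^0\phi(q+t)\,dt
  =\Phi(-q-x)<1. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:greedy}}
\label{app:greedy}

\subsubsection{Submodularity}

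Let $G_i=g_{q_i}(h_i^\top\mathbf f)$, which lies in $(0,1)$ by
Lemma~\ref{lem:factor}. By \eqref{eq:product}, $\tP(\varnothing)=0$, and for
$j\notin S$,
\[
  \tP(S\cup\{j\})-\tP(S)=\E_{\mathbf f}\Bigl[(1-G_j)\prod_{i\in S}G_i\Bigr].
\]
The integrand is nonnegative and can only decrease when $S$ grows. This proves
\eqref{eq:submodular}.

\subsubsection{Approximation ratio}

This is the argument of \citet{nemhauser1978}. Let $S^\star$ maximize $\tP$
among sets of size at most $k$, and put $D_t=\tP(S^\star)-\tP(S_t)$. For $t<k$,
monotonicity, submodularity and the greedy choice give, in this order,
\[
  D_t\le\tP(S_t\cup S^\star)-\tP(S_t)
  \le\sum_{j\in S^\star\setminus S_t}\bigl(\tP(S_t\cup\{j\})-\tP(S_t)\bigr)
  \le k\,(D_t-D_{t+1}).
\]
Thus $D_{t+1}\le(1-1/k)D_t$. Since $D_0=\tP(S^\star)\ge0$, we conclude that
$D_k\le(1-1/k)^kD_0\le e^{-1}\tP(S^\star)$. \qed

\section{Extended related work}
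\label{app:related}

\paragraph{Convexity of the inverse Mills ratio.}
After the original proofs \citep{sampford1953,shenton1954}, \citet{gasull2014}
reproved this convexity on the positive half-line with rational approximations
and Sturm's theorem, and \citet{ferreira2021} derived Sampford's inequality from
complete monotonicity properties. \citet{kawato2026} prove it on the whole line
by integrating a log-concavity inequality over a quadrant, which is essentially
the step that appears in \citep{salmani2026}.

\paragraph{Concavity under the heat flow.}
The bound $g_q\le1$ says that $\lambda(q)^2\le-2\kappa(q)\log\Phi(-q)$. Holding
for all $q$, this is the convexity of $q\mapsto\sqrt{-\log\Phi(-q)}$.
\citet[Theorem~3.1]{ishige2018} show that the heat flow preserves the convexity
of $\sqrt{-\log u}$ for $0\le u\le1$, and the indicator of a half-line gives the
case needed here. Their proof relies on concavity results for parabolic
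equations.

\paragraph{Comparing densities.}
Bounding a Gaussian tail by comparing derivatives and then integrating is a
classical device \citep[Chapter~VII]{feller1968}. Drawing conclusions from the
fact that two densities of equal mass must cross is also classical
\citep{karlin1963}. Our proof combines these two ideas through the factorization
\eqref{eq:key}, which to our knowledge has not appeared before.

\end{document}
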